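# *How Many Tasks Fit Through a Bottleneck?* Dimension-Free Fine-Tuning from Arbitrary Continuous Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for transfer learning usually constrain both the shared representation and the heads placed on it. We show that, for Lipschitz tasks, neither constraint is needed. Let $f$ be **any continuous map** into $\mathbb R^D$, and let the inputs be uniform on $[0,1]^d$, Gaussian, or any $1$-Lipschitz image of a Gaussian. Then all $1$-Lipschitz targets that are constant on the level sets of $f$ lie within $L^2$-distance $\varepsilon$ of one linear space of dimension
$$\big(C(2+D\varepsilon^2)\big)^{1/\varepsilon^2}.$$
This bound involves neither $d$ nor $f$. For every $D\ge2$ it is optimal up to a constant in the exponent, both as a parameter count and as a target sample size. A dimension-free bound persists when the level sets are only approximately shared.

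The learner need not know $f$. Given models of $D^{O(1/\varepsilon^2)}$ random source tasks, one pass of stochastic gradient descent on a linear head recovers a new task from $D^{O(1/\varepsilon^2)}$ labels. The main tool is a new inequality for orthonormal systems on Gaussian space, in which the pointwise rank of the gradients takes the place of the ambient dimension.

## 1 Introduction

A pre-trained model compresses its input into $D$ numbers. How many labels does it take to learn a new task that depends on the input only through those numbers? We study this question in nonparametric regression. A $1$-Lipschitz target $g$ on a subset of $\mathbb R^d$ is observed through
$$Y_j=g(X_j)+\nu_j,\qquad j=1,\dots,n, \tag{1}$$
and must be recovered to $L^2$-error $\varepsilon$. Without a source, this takes $d^{\Theta(1/\varepsilon^2)}$ features or samples when $d$ is large [2, 3].

If the compression is a linear projection of Gaussian inputs, then $D$ replaces $d$. We prove that $D$ replaces $d$ for every continuous compression.

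### 1.1 The Transfer Problem: What Does a Shared Level Set Buy?

Kratsios, Cheng, Kim and Roy [1] call a source $f$ and a target $g$ related when they tie together the same regions of the domain. Their attention model has a values matrix $\mathbf{AC}$. The factor $\mathbf C$ stores the ties, and only $\mathbf A$ is re-trained. For scalar piecewise-linear or Pfaffian sources with non-vanishing gradient, they obtain $O(1/\varepsilon)$ classes.

They leave open the extensions to vector-valued sources, to slack in the source, and to an unknown region of compatibility. They also point out that their parameter count does not lower the target sample size, which remains exponential in $d$ in their theorem.

The continuum form of their hypothesis is
$$f(x)=f(x')\ \Longrightarrow\ g(x)=g(x'),\qquad g\text{ is Lipschitz in }x. \tag{2}$$

**The Gap: The Head Has No Regularity.** Condition (2) gives $g=h\circ f$, but it places no bound on the modulus of continuity of $h$. Representation-learning bounds [4, 5, 6] are stated in terms of the complexities of a class of heads and a class of representations, and both can be infinite here.

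The difficulty is real. Already for $D=2$, the source can send arbitrarily many regions to different rays in the plane, and $h$ can behave independently on each ray.

#### 1.1.1 First Contribution: The Output Dimension Replaces the Input Dimension

Theorem 4.1 shows that the targets satisfying (2) lie within $\varepsilon$ of a linear space whose dimension depends only on $D$ and $\varepsilon$. Theorem 5.2 gives the matching lower bound. For every $D\ge2$, the worst-case number of fine-tuned parameters and the worst-case number of target labels both equal
$$(2+D\varepsilon^2)^{\Theta(1/\varepsilon^2)}. \tag{3}$$
We also obtain dimension-free bounds for approximately shared level sets, for sharing on an unknown region, and for encoders of unbounded width.

#### 1.1.2 Second Contribution: Transfer Without Learning the Bottleneck

Theorem 5.1 attains (3) with a linear probe on separately trained source models. The algorithm never estimates $f$, and it requires no diversity condition on the distribution of tasks.

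### Organization of the Paper

Section 2 fixes the setting and Section 3 gives the algorithm. Sections 4 and 5 state the structural and statistical results. Section 6 compares them with earlier work, Section 7 concludes, and Section 8 contains the proofs.

## 2 Preliminaries

### 2.1 Notation and Terminology

We write $|\cdot|$ for the Euclidean norm. The symbols $\|\cdot\|$ and $\operatorname{dist}$ refer to $L^2$ of the measure at hand. Lipschitz constants are Euclidean, so our upper bounds also cover the $\ell^\infty$-Lipschitz targets of [1]. The letters $c,C$ denote positive absolute constants.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^\ell$, and let $H^1(\gamma)$ be its Sobolev space. Throughout, $Z,Z'$ are independent with law $\gamma$, and $\Phi$ is the standard normal distribution function. The Ornstein–Uhlenbeck semigroup is
$$U_tg(x)=\mathbb E\,g(e^{-t}x+\tau Z),\qquad \tau=\sqrt{1-e^{-2t}}.$$

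A **rank-$D$ field** is a Borel map $x\mapsto P(x)$ into the orthogonal projections of $\mathbb R^\ell$ of rank at most $D$. We put $P^\perp=I-P$.

### 2.2 Tasks and Training Samples

**Setting 2.1.** Fix $d,D\ge1$ and $0<\varepsilon\le1/2$.

1. **Sampling:** the input law $\mu$ is the law of $\Psi(Z)$, where $\Psi:\mathbb R^\ell\to\mathcal X\subseteq\mathbb R^d$ is $1$-Lipschitz and $\ell$ is arbitrary.
2. **Noise:** the $\nu_j$ in (1) are i.i.d., centred, of variance at most $1$, and independent of the i.i.d. inputs $X_j\sim\mu$.
3. **Source:** $f:\mathcal X\to\mathbb R^D$ is continuous.

Applying $\Phi$ to each coordinate gives the uniform law on $[0,1]^d$. Every density $e^{-V}$ with $\nabla^2V\succeq I$ is also allowed, by Caffarelli's contraction theorem [7]. The law $\mu$ may be singular.

### 2.3 Shared Symmetries

**Definition 2.2 (Targets Sharing the Level Sets of $f$).** For $\eta\ge0$, let $\mathcal G_\eta(f)$ be the set of $1$-Lipschitz functions $g:\mathcal X\to[-1,1]$ such that
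$$f(x)=f(x')\ \Longrightarrow\ |g(x)-g(x')|\le\eta .$$

## 3 The Algorithm

The algorithm receives data from $T$ source tasks and from one target. It is given neither $f$ nor $\mu$.

> **Algorithm 1: Freeze and Probe.**
>
> *Step 1: Train and freeze.* For each source task $g_t$, train a model $\hat g_t:\mathcal X\to[-1,1]$ on that task's data. Set $\varphi=(\hat g_1,\dots,\hat g_T)$.
>
> *Step 2: Fine-tune.* Set $a_1=0\in\mathbb R^T$ and $\beta=\varepsilon^2/T$. For $j=1,\dots,n$, set
> $$a_{j+1}=a_j-\beta\big(\langle a_j,\varphi(X_j)\rangle-Y_j\big)\varphi(X_j).$$
> Return $\hat g=\langle\bar a,\varphi\rangle$, where $\bar a=\frac1n\sum_{j=1}^n a_j$.

Step 1 may use any regression method. With the fixed-grid attention heads of [1], all source models have the same keys. Stacking their values as the rows of $\mathbf C$ makes $\hat g$ a single attention head with values $\mathbf{AC}$, where $\mathbf A=\bar a^\top$. The factor $\mathbf C$ is now real-valued rather than one-hot.

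## 4 Result 1: Every Continuous Source Has Few Reusable Features

Define
$$\kappa(D,\varepsilon)=\big(e^{26}(2+D\varepsilon^2)\big)^{1/\varepsilon^2}.$$

**Theorem 4.1 (Dimension-Free Features).** In Setting 2.1, the following hold.

1. **Exact sharing:** there is a linear space $\mathcal V\subset L^2(\mu)$ with $\dim\mathcal V\le\kappa(D,\varepsilon)$ such that $\operatorname{dist}(g,\mathcal V)\le\varepsilon$ for all $g\in\mathcal G_0(f)$.
2. **Approximate sharing:** there is a linear space $\mathcal V\subset L^2(\mu)$ with $\dim\mathcal V\le(D/\varepsilon)^{C/\varepsilon^2}$ such that $\operatorname{dist}(g,\mathcal V)\le\varepsilon$ for all $g\in\mathcal G_{\varepsilon^2/32}(f)$.

*Proof.* See Sections 8.3 and 8.4.

### 4.1 The Inequality Behind the Theorem

At almost every point, the gradients of targets sharing the level sets of $f$ lie in a subspace of dimension at most $D$. This subspace may vary without any regularity, and may visit every direction. The next theorem shows that its dimension alone limits the number of orthonormal functions of small energy.

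**Theorem 4.2 (Rank–Energy Inequality).** Let $P$ be a rank-$D$ field, and let $g_1,\dots,g_k\in H^1(\gamma)$ be orthonormal in $L^2(\gamma)$. Put
$$\lambda=\frac1k\sum_{i=1}^k\|\nabla g_i\|^2,\qquad \theta=\frac1k\sum_{i=1}^k\|P^\perp\nabla g_i\|^2 .$$
Then, for every $R\ge2$,
$$(1-\theta)\log k\le(\log R+16)\lambda+6\sqrt{D\lambda/R}+2 . \tag{4}$$

*Proof.* See Section 8.1.

**Theorem 4.3 (Poincaré Inequality Modulo Few Features).** Let $P$ be a rank-$D$ field and $0<\varepsilon\le1$. There is a linear space $\mathcal V$ with $\dim\mathcal V\le\kappa(D,\varepsilon)$ such that
$$\operatorname{dist}(g,\mathcal V)^2\le\varepsilon^2\|\nabla g\|^2+2\|P^\perp\nabla g\|^2\qquad\text{for all }g\in H^1(\gamma). \tag{5}$$
The coefficient $2$ can be replaced by $1$ if we allow $\dim\mathcal V\le(2e^{26}D)^{1/\varepsilon^2}$.

*Proof.* See Section 8.2.

The power of $D$ is exact up to rounding. Indeed, let $P$ project onto $D$ coordinates, and let $m<\varepsilon^{-2}$. By (5), no nonzero polynomial of degree at most $m$ in those coordinates is orthogonal to $\mathcal V$. Hence $\dim\mathcal V\ge\binom{D+m}{m}$.

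**Corollary 4.4 (Partial Sharing and Wide Encoders).** Let $\mu$ be as in Setting 2.1.

1. If $f:\mathcal X\to\mathbb R^D$ is Lipschitz, there is a space $\mathcal V$ with $\dim\mathcal V\le\kappa(D,\varepsilon)$ such that
$$\operatorname{dist}(g,\mathcal V)^2\le\varepsilon^2+2\mu(g\ne h\circ f)$$
for every $1$-Lipschitz $g$ and every Lipschitz $h$, whatever its Lipschitz constant.
2. Let $f:\mathcal X\to\mathbb R^M$ be $1$-Lipschitz, with $M$ arbitrary. Suppose that the squared Frobenius norm of the Jacobian of $f\circ\Psi$ has mean at most $S$. Then all functions $h\circ f$ with $h$ $1$-Lipschitz lie within $2\varepsilon$ of one space of dimension at most $(e^{26}(3+S))^{1/\varepsilon^2}$.

*Proof.* See Section 8.3.

### 4.2 Discussion

**Sources learned from noisy data.** Suppose that $|f(x)-f(x')|\le\Delta$ implies $|g(x)-g(x')|\le\varepsilon^2/32$. If $\hat f$ is continuous and $\sup|\hat f-f|\le\Delta/2$, then $g\in\mathcal G_{\varepsilon^2/32}(\hat f)$. Theorem 4.1(2) therefore applies to the trained model itself. A rough head makes $\Delta$ small and raises the cost of the source phase, but it leaves our bound for the target phase unchanged.

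**No oracle region.** In Corollary 4.4(1), the space $\mathcal V$ does not depend on where the two tasks agree. The error is measured on the whole domain.

**The role of the hypotheses.** Continuity cannot be dropped, since every target shares the level sets of a Borel injection $[0,1]^d\to\mathbb R$.

The uniform slack cannot be replaced by slack in $L^2$. A continuous scalar $f$ can take distinct constant values on the slightly shrunken cells of a fine grid. Every $1$-Lipschitz target is then close in $L^2$ to a function of $f$.

Finally, a dimension-free Poincaré inequality for $\mu$ would not suffice; see Remark 8.4.

## 5 Result 2: Optimal Fine-Tuning

### 5.1 An Unknown Bottleneck

**Theorem 5.1 (Linear Probing Suffices).** In Setting 2.1, let $\eta=0$ or $\eta=\varepsilon^2/32$, and let $k$ be the corresponding dimension bound in Theorem 4.1. Draw tasks $g_0,\dots,g_T$ independently from any distribution on $\mathcal G_\eta(f)$.

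Suppose that Step 1 applies one procedure to independent datasets for $g_1,\dots,g_T$, and that $\mathbb E\|\hat g_t-g_t\|^2\le\varepsilon^2$. If
$$T\ge k/\varepsilon^2\qquad\text{and}\qquad n\ge T/\varepsilon^2,$$
then Algorithm 1, run on $n$ fresh samples of $g_0$, satisfies
$$\mathbb E\|\hat g-g_0\|^2\le46\,\varepsilon^2 .$$

*Proof.* See Section 8.5.

Neither the number of tasks nor the number of target labels depends on $d$ or $f$. Step 2 uses $O(nT)$ model evaluations and arithmetic operations.

For Gaussian or uniform inputs, Step 1 can be done by a clipped Hermite or cosine series estimator with $d^{O(1/\varepsilon^2)}$ terms; see (16) and [3]. For fixed $\varepsilon$, the whole procedure then takes time polynomial in $d$ and $D$.

### 5.2 The Scaling Law

Let $\kappa^*(D,\varepsilon)$ be the least $k$ such that, for all $d,\mu,f$ in Setting 2.1, the class $\mathcal G_0(f)$ lies within $\varepsilon$ of a space of dimension at most $k$.

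Let $n^*(D,\varepsilon)$ be the least $n$ such that, for all such $d,\mu,f$, some estimator satisfies
$$\sup_{g\in\mathcal G_0(f)}\mathbb E\|\hat g-g\|^2\le\varepsilon^2$$
from $n$ samples with standard Gaussian noise. This estimator may know $f$ and $\mu$.

**Theorem 5.2 (Scaling Law for Vector-Valued Sources).** For all $D\ge2$ and $0<\varepsilon\le c$, both $\kappa^*(D,\varepsilon)$ and $n^*(D,\varepsilon)$ lie between
$$(2+D\varepsilon^2)^{c/\varepsilon^2}\qquad\text{and}\qquad(2+D\varepsilon^2)^{C/\varepsilon^2}.$$
The lower bounds hold for piecewise-linear sources on a cube with the uniform law.

*Proof.* See Section 8.6.

### 5.3 Discussion

When $D\ge\varepsilon^{-2}$, the lower bound comes from a coordinate projection. In this range, arbitrary nonlinearity of the source changes only the constant in the exponent.

When $D=2$, the cost is $e^{\Theta(1/\varepsilon^2)}$, even for a source whose Jacobian has rank at most one. The linear class counts for scalar sources in [1] thus have no polynomial analogue that is uniform over vector-valued sources and input dimensions. This does not conflict with their theorems.

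Our bounds are useful when $d$ is large compared with $D$ and $\varepsilon^{-2}$. They do not improve the classical rates for fixed $d$ as $\varepsilon\to0$, and we do not claim sharpness for $D=1$.

## 6 Relation to Earlier Work

**Shared representations.** Baxter [4], Maurer, Pontil and Romera-Paredes [5], and Tripuraneni, Jordan and Jin [6] control transfer through the complexity of prescribed function classes. The last two assume uniformly Lipschitz heads, and [6] uses a diversity condition to treat a worst-case target. Theorem 5.1 averages over tasks, as [4, 5] do, and prescribes no class of heads or representations.

Reusing learned tasks as features follows Balcan, Blum and Vempala [8]. The analysis of Step 2 is the classical one for the Widrow–Hoff rule [9]. The new ingredient is Theorem 4.1.

**Lipschitz regression in high dimension.** Hsu, Sanford, Servedio and Vlatakis-Gkaragkounis [2] determine feature counts on the cube, and Bizeul and Klartag [3] obtain minimax rates. These results correspond to the case in which $f$ is the identity. Lemma 8.5 adapts the idea in [3] of smoothing a bounded transform of a random polynomial.

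**Gradient-based dimension reduction.** Bigoni, Marzouk, Prieur and Zahm [10] bound $\inf_h\|g-h\circ f\|^2$ by a multiple of $\|P^\perp\nabla g\|^2$, where $P$ projects onto the row space of the Jacobian of $f$. Their multiple is the worst Poincaré constant of a level set, which can be infinite. Pasco and Nouy [11] discuss this obstacle and treat families of targets. Inequality (5) has an absolute constant and allows fields that come from no map $f$. It uses a different approximation space, so it does not imply the inequality of [10].

**Analytic and topological tools.** Differentiating entropy along a semigroup is the Bakry–Émery method [12]. Matrix-valued versions appear in [13, 14]. Those inequalities involve a matrix Fisher information, which is typically infinite for a field of rank-one matrices. Our main estimate instead bounds the dissipation by the ordinary energy and the rank of the gradients.

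The compactness criterion of Da Prato, Malliavin and Nualart [15] controls gradients through one fixed compact operator, whereas our subspaces vary with the point. Borsuk–Ulam arguments for arbitrary continuous maps on Gaussian space are familiar from Gromov's waist theorem [16].

## 7 Conclusion

For Lipschitz tasks with shared level sets, the output dimension of the source controls the worst-case cost of fine-tuning. That cost is (3), and a linear probe attains it.

Two questions remain. We do not know whether Theorem 4.1(2) holds with slack $c\varepsilon$ in place of $c\varepsilon^2$. Also, when only $f$ is given and no source tasks are available, our features come from an eigenvalue problem for which we claim no efficient algorithm.

## 8 Proofs

### 8.1 The Rank–Energy Inequality

We use the following standard Gaussian estimate.

**Lemma 8.1.** Let $\Pi$ be an orthogonal projection of rank at most $D$, and let $h$ be smooth and bounded with bounded gradient. Then
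$$\mathbb E\big[h(Z)^2|\Pi Z|^2\big]\le2D\,\mathbb Eh(Z)^2+4\,\mathbb E|\nabla h(Z)|^2 .$$

*Proof.* By Gaussian integration by parts, the left side equals
$$\operatorname{tr}(\Pi)\,\mathbb Eh^2+2\,\mathbb E[h\langle\nabla h,\Pi Z\rangle].$$
The last term is at most $\frac12\mathbb E[h^2|\Pi Z|^2]+2\mathbb E|\nabla h|^2$. Rearrange. ∎

To prove Theorem 4.2, we follow a matrix entropy that falls by about $\log k$ along $U_t$. Its dissipation is an energy weighted by logarithms of eigenvalue ratios. The rank condition limits the contribution of ratios larger than $R$.

*Proof of Theorem 4.2.* We may assume $k\ge2$. By density in $H^1(\gamma)$ and Gram–Schmidt, we may also assume $g_i\in C_c^\infty(\mathbb R^\ell)$.

**Step 1: The total fall in entropy.** Put $G=k^{-1/2}(g_1,\dots,g_k)^\top$, and define
$$\rho_0=GG^\top+\frac{1+|G|^2}{k}I_k,\qquad \rho_t=U_t\rho_0,\qquad \mathsf H(t)=\int\operatorname{tr}(\rho_t\log\rho_t)\,d\gamma .$$
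The matrices $\rho_t(x)$ stay in a compact set of positive definite matrices and have bounded spatial derivatives. This justifies the differentiations and limits below.

The largest eigenvalue of $\rho_0$ has mean $1+2/k$, and the other $k-1$ have mean $2/k$. Jensen's inequality gives $\mathsf H(0)\ge2\log(2/k)$. Also $\rho_t\to(3/k)I_k$, so $\mathsf H(\infty)=3\log(3/k)$. Since $\log(27/4)<2$,
$$\log k-2\le-\int_0^\infty\mathsf H'(t)\,dt=\int_0^\infty\!\!\int\mathcal I(t,x)\,d\gamma(x)\,dt. \tag{6}$$
Here integration by parts gives $\mathcal I=\sum_j\operatorname{tr}(\partial_j\rho_t\,\partial_j\log\rho_t)$.

Fix $t>0$ and $x$ until Step 5. Let $p_1\ge\dots\ge p_k$ be the eigenvalues of $\rho_t(x)$. Express $G$ and $\rho_t$ in a fixed orthonormal eigenbasis of this matrix. The Daleckii–Krein formula for the derivative of a matrix function [17, Theorem V.3.3] gives
$$\mathcal I=\sum_{a,b}\frac{\log p_a-\log p_b}{p_a-p_b}\,\big|\nabla(\rho_t)_{ab}(x)\big|^2, \tag{7}$$
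where the quotient means $1/p_a$ if $p_a=p_b$.

**Step 2: Moderate eigenvalue ratios.** Let $W=e^{-t}x+\tau Z$, and set
$$m=\mathbb E|G(W)|^2,\qquad\Lambda=\sum_b\mathbb E|\nabla G_b(W)|^2,\qquad\Theta=\sum_b\mathbb E|P^\perp(W)\nabla G_b(W)|^2.$$
These quantities do not depend on the basis. Their integrals over $x\sim\gamma$ are $1$, $\lambda$ and $\theta$.

The matrix $\mathbb E[G(W)G(W)^\top]$ is diagonal, and $p_a=\mathbb EG_a(W)^2+(1+m)/k$. Hence $p_1/p_k\le k+1$. Moreover, the functions
$$u_a(z)=p_a^{-1/2}\,G_a(e^{-t}x+\tau z)$$
are orthogonal in $L^2(\gamma)$, with norms at most $1$. Define the vectors
$$J_{ab}=\mathbb E[u_a(Z)\nabla G_b(W)],\qquad J^\perp_{ab}=\mathbb E[u_a(Z)P^\perp(W)\nabla G_b(W)].$$
Bessel's inequality gives
$$\sum_{a,b}|J_{ab}|^2\le\Lambda,\qquad\sum_{a,b}|J_{ab}^\perp|^2\le\Theta. \tag{8}$$

For $a<b$, put $r_{ab}=p_a/p_b\ge1$ and $N_{ab}=e^tp_a^{-1/2}\nabla(\rho_t)_{ab}(x)$. The product rule and Gaussian integration by parts give two expressions for this vector:
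$$N_{ab}=J_{ab}+r_{ab}^{-1/2}J_{ba}=\frac{\sqrt{p_b}}{\tau}\,\mathbb E[Z'u_a(Z')u_b(Z')]. \tag{9}$$
By the first,
$$|N_{ab}|^2\le(1+r_{ab}^{-1})(|J_{ab}|^2+|J_{ba}|^2),\qquad\sum_{a<b}|N_{ab}|^2\le2\Lambda. \tag{10}$$

On the diagonal, $e^t\nabla(\rho_t)_{aa}(x)=2\sqrt{p_a}J_{aa}+B/k$, where $B=\mathbb E[(\nabla|G|^2)(W)]$ satisfies $|B|^2\le4m\Lambda$. Since $p_a\ge(1+m)/k$, the diagonal terms of $e^{2t}\mathcal I$ total at most
$$8\Lambda+\frac{2|B|^2}{1+m}\le16\Lambda .$$

For the other terms, let $w_{ab}=\max\{0,\log(p_a/(Rp_b))\}$. For $r\ge1$ we have
$$\frac{\log r}{1-r^{-1}}\le1+\log r,\qquad(1+r^{-1})\big(1+\min\{\log r,\log R\}\big)\le\log R+2.$$
Together with (7), (8) and (10), these give
$$\tfrac12e^{2t}\mathcal I\le(\log R+10)\Lambda+\Sigma,\qquad\text{where }\Sigma=\sum_{a<b}w_{ab}|N_{ab}|^2 . \tag{11}$$

**Step 3: Removing the part orthogonal to the field.** Put
$$\Sigma_P=\sum_{a<b}w_{ab}\langle N_{ab},J_{ab}-J_{ab}^\perp\rangle .$$
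The first expression in (9) yields
$$\Sigma=\Sigma_P+\sum_{a<b}w_{ab}\langle N_{ab},J^\perp_{ab}\rangle+\sum_{a<b}w_{ab}r_{ab}^{-1/2}\langle N_{ab},J_{ba}\rangle .$$
Since $R\ge2$, we have $w_{ab}\le\log k$. The first sum is therefore at most $\frac12\Sigma+\frac12\Theta\log k$. Since $w_{ab}\le r_{ab}^{1/2}$, the second is at most $\sqrt2\Lambda$. Thus
$$\Sigma\le2\Sigma_P+\Theta\log k+2\sqrt2\,\Lambda . \tag{12}$$

**Step 4: Using the rank.** We claim that
$$\Sigma_P\le\frac1\tau\sqrt{\frac{\Lambda(2Dm+4\tau^2\Lambda)}{R}} . \tag{13}$$
For $s>0$, define
$$K_s(z,z')=\sum_{a:\,p_a\ge Rs}u_a(z)u_a(z'),\qquad v_{b,s}(z)=\mathbb E\big[K_s(z,Z')\,u_b(Z')\,P(e^{-t}x+\tau z)Z'\big].$$
Write $w_{ab}=\int_0^\infty\mathbf 1\{p_b\le s\le p_a/R\}\,ds/s$ and use the second expression in (9). This gives
$$\Sigma_P=\frac1\tau\int_0^\infty\sum_{b:\,p_b\le s}\sqrt{p_b}\;\mathbb E\langle v_{b,s}(Z),\nabla G_b(W)\rangle\,\frac{ds}{s}.$$
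Because $\int_{p_b}^\infty p_b\,s^{-2}ds=1$, Cauchy–Schwarz yields
$$\Sigma_P\le\frac{\sqrt\Lambda}{\tau}\Big(\int_0^\infty\sum_b\mathbb E|v_{b,s}(Z)|^2\,ds\Big)^{1/2}. \tag{14}$$

Now fix $z$. The projection $\Pi=P(e^{-t}x+\tau z)$ does not depend on $Z'$, which is why no regularity of $P$ is needed. Bessel's inequality for the system $(u_b)$, followed by Lemma 8.1, gives
$$\sum_b|v_{b,s}(z)|^2\le\mathbb E\big[K_s(z,Z')^2|\Pi Z'|^2\big]\le2D\,\mathbb EK_s(z,Z')^2+4\,\mathbb E|\nabla_{z'}K_s(z,Z')|^2 .$$
Average over $z\sim\gamma$. The $u_a$ are orthogonal with norms at most $1$, so
$$\sum_b\mathbb E|v_{b,s}(Z)|^2\le\sum_{a:\,p_a\ge Rs}\big(2D\|u_a\|^2+4\|\nabla u_a\|^2\big).$$
The integral of the right side over $s>0$ is
$$\frac1R\sum_ap_a\big(2D\|u_a\|^2+4\|\nabla u_a\|^2\big)=\frac{2Dm+4\tau^2\Lambda}{R}.$$
Substituting into (14) proves (13).

**Step 5: Integration.** Since $R\ge2$, (13) gives $\Sigma_P\le\tau^{-1}\sqrt{2Dm\Lambda/R}+\sqrt2\Lambda$. Combining this with (11) and (12), and using $4\sqrt2<6$, we obtain
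$$\mathcal I\le2e^{-2t}\Big[(\log R+16)\Lambda+\Theta\log k+\frac2\tau\sqrt{2Dm\Lambda/R}\Big].$$
We have $\int\sqrt{m\Lambda}\,d\gamma\le\sqrt\lambda$, and
$$\int_0^\infty2e^{-2t}\,dt=1,\qquad\int_0^\infty\frac{2e^{-2t}}{\tau}\,dt=2.$$
Therefore (6) gives
$$\log k-2\le(\log R+16)\lambda+\theta\log k+4\sqrt{2D\lambda/R},$$
which implies (4). ∎

### 8.2 Proof of Theorem 4.3

For $b\in\{1,2\}$, consider the quadratic form
$$Q(g)=\varepsilon^2\|\nabla g\|^2+b\|P^\perp\nabla g\|^2.$$
It is closed with domain $H^1(\gamma)$, which embeds compactly in $L^2(\gamma)$ by the Hermite expansion. So $Q$ has an orthonormal eigenbasis, with eigenvalues tending to infinity.

Let $\mathcal V$ be the span of the eigenfunctions with eigenvalue at most $1$, and let $k=\dim\mathcal V$. Then $\operatorname{dist}(g,\mathcal V)^2\le Q(g)$ for all $g\in H^1(\gamma)$. We apply Theorem 4.2 to these eigenfunctions, for which $\varepsilon^2\lambda+b\theta\le1$.

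Suppose $b=2$, and put $y=\varepsilon^2\lambda\le1$. Then
$$1-\theta\ge\frac{1+y}2\ge\max\{y,\sqrt y,1/2\}.$$
With $R=2+D\varepsilon^2$ we have $\sqrt{D\lambda/R}\le\varepsilon^{-2}\sqrt y$. Dividing (4) by $1-\theta$ gives
$$\log k\le\varepsilon^{-2}(\log R+22)+4\le\log\kappa(D,\varepsilon).$$

Suppose $b=1$ and $k\ge2$. The Gaussian Poincaré inequality and Bessel's inequality give $\lambda\ge1-1/k\ge1/2$. Also $1-\theta\ge\varepsilon^2\lambda$. With $R=2D$, (4) gives $\log k\le\varepsilon^{-2}(\log(2D)+26)$. ∎

### 8.3 Exact and Partial Sharing

The map $g\mapsto g\circ\Psi$ is an isometry of $L^2(\mu)$ into $L^2(\gamma)$. Its adjoint is a contraction and a left inverse. It therefore carries an approximating space for the functions $g\circ\Psi$ to one for the functions $g$, without increasing dimension or error.

Moreover, $g\in\mathcal G_\eta(f)$ implies $g\circ\Psi\in\mathcal G_\eta(f\circ\Psi)$. In this subsection and the next, we may thus assume $\mathcal X=\mathbb R^\ell$ and $\mu=\gamma$.

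*Proof of Theorem 4.1(1).* Choose a sequence $(g_i)$ in $\mathcal G_0(f)$ that is dense in it for the $H^1(\gamma)$ norm. Where all $g_i$ are differentiable, let $P(x)$ project onto the span of their gradients. Put $P=0$ on the remaining null set. Gram–Schmidt shows that $P$ is Borel.

We claim that $P(x)$ has rank at most $D$. Otherwise, some $D+1$ of the $g_i$ form a map $G$ whose differential $dG(x)$ is injective on a $(D+1)$-dimensional subspace $E$.

The Borsuk–Ulam theorem states that every continuous map $S^D\to\mathbb R^D$ takes equal values at some antipodal pair. For each $s>0$, it gives a unit vector $v_s\in E$ with $f(x+sv_s)=f(x-sv_s)$. Then
$$0=G(x+sv_s)-G(x-sv_s)=2s\,dG(x)v_s+o(s)\qquad(s\to0),$$
contradicting injectivity on $E$.

Thus $P$ is a rank-$D$ field. By density, $P^\perp\nabla g=0$ almost everywhere for each $g\in\mathcal G_0(f)$. Now apply (5). ∎

*Proof of Corollary 4.4.* Wherever $f$ and $h\circ f$ are differentiable,
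$$|\partial_v(h\circ f)|\le\operatorname{Lip}(h)\,|df(x)v|. \tag{15}$$

For (1), let $P(x)$ project onto the row space of $df(x)$. Then $P^\perp\nabla(h\circ f)=0$ almost everywhere. Two Lipschitz functions have equal gradients almost everywhere on the set where they agree. Hence $\|P^\perp\nabla g\|^2\le\mu(g\ne h\circ f)$, and (5) applies.

For (2), take $D=\max\{1,\lceil S/\varepsilon^2\rceil\}$. Let $P(x)$ project onto the leading $\min\{D,\ell\}$ right singular directions of $df(x)$, chosen measurably. Each remaining squared singular value is at most $1/D$ times the squared Frobenius norm. So (15) gives
$$\|P^\perp\nabla(h\circ f)\|^2\le S/D\le\varepsilon^2.$$
Apply (5), noting that $D\varepsilon^2\le S+1$. ∎

### 8.4 Approximate Sharing

With positive slack, the gradients need not have low rank. We show that their Gaussian averages nearly do.

**Lemma 8.2 (Mean Gradients Lie Near a Small Subspace).** Let $F:\mathbb R^\ell\to\mathbb R^D$ be continuous and let $0<\delta\le1$. Let $\mathcal H$ be a family of $1$-Lipschitz functions, each of which oscillates by at most $\delta/2$ on every level set of $F$. Then the vectors $\mathbb E\nabla h(Z)$, $h\in\mathcal H$, lie within $\delta$ of one subspace of dimension at most $CD^2\delta^{-10}$.

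*Proof.* Put
$$m=\lceil32(D+1)/\delta^2\rceil,\qquad k=m+\lceil(768m/\delta^3)^2\rceil\le CD^2\delta^{-10}.$$
Suppose that no subspace of dimension less than $k$ works. By greedy selection and Gram–Schmidt, there are $h_1,\dots,h_k\in\mathcal H$ and orthonormal coordinates in which $\mathbb E\,\partial_ih_i(Z)>\delta$ for all $i\le k$. We will construct a box on which the Borsuk–Ulam theorem fails.

*Each $h_i$ often changes along its own coordinate.* Let $Z^{(i)}$ be $Z$ with $Z_i$ replaced by $Z_i'$, and put $\Delta_i=h_i(Z)-h_i(Z^{(i)})$. Then $|\Delta_i|\le|Z_i-Z_i'|$. Gaussian integration by parts and Cauchy–Schwarz give
$$2\delta<\mathbb E[\Delta_i(Z_i-Z_i')]\le\frac{2\delta}{\sqrt\pi}+\sqrt{12\,\mathbb P(|\Delta_i|>\delta)} .$$
Hence $\mathbb P(|\Delta_i|>\delta)\ge\delta^2/16$.

*Each $h_i$ barely changes along a random set of other coordinates.* For $A\subseteq\{1,\dots,k\}$, define the box
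$$B_A=\{z:\ z_j\text{ lies between }Z_j\text{ and }Z_j'\text{ for }j\in A,\ \ z_j=Z_j\text{ for }j\notin A\}.$$
Fix $i\notin A$, with $|A|<m$, and condition on $(Z_j,Z_j')_{j\in A}$. Maximizing $h_i$ over the intervals indexed by $A$ gives a $1$-Lipschitz function $H$ of the remaining coordinates.

Adding a coordinate $j$ to $A$ raises $\max_{B_A}h_i$ by at most the integral of $|\partial_jH|$ between $Z_j$ and $Z_j'$. A number $s$ lies in that interval with probability $2\Phi(s)\Phi(-s)\le e^{-s^2/2}$. The expected increase is therefore at most $\sqrt{2\pi}\,\mathbb E|\partial_jH|$.

Choose $j$ uniformly from $\{1,\dots,k\}\setminus(A\cup\{i\})$. Since $\sum_j|\partial_jH|^2\le1$, the expected increase is at most $3/\sqrt{k-m}$. The same holds for $-h_i$.

Now let $S$ be a uniformly random $m$-subset of $\{1,\dots,k\}$, independent of $Z,Z'$. For $i\in S$, let $O_i$ be the sum of the oscillations of $h_i$ on the faces $\{z_i=Z_i\}$ and $\{z_i=Z_i'\}$ of $B_S$. The first face is $B_{S\setminus\{i\}}$, and the second has the same distribution. Adding the elements of $S\setminus\{i\}$ in random order gives
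$$\mathbb E[O_i\mid i\in S]\le\frac{12m}{\sqrt{k-m}}\le\frac{\delta^3}{64}.$$
By Markov's inequality, $\mathbb P(O_i>\delta/2\mid i\in S)\le\delta^2/32$.

*The contradiction.* Call $i\in S$ good if $|\Delta_i|>\delta$ and $O_i\le\delta/2$. The expected number of good indices is at least $m\delta^2/32\ge D+1$. Fix an outcome with a set $A$ of $D+1$ good indices.

The box $B_A$ has dimension $D+1$. By Borsuk–Ulam, there are points $z,z'$ on its boundary, symmetric about its centre, with $F(z)=F(z')$. After possibly exchanging them, $z_i=Z_i$ and $z_i'=Z_i'$ for some $i\in A$.

The corresponding faces of $B_S$ contain $Z$ and $Z^{(i)}$ respectively. Hence
$$|h_i(z)-h_i(z')|\ge|\Delta_i|-O_i>\delta/2,$$
contrary to the hypothesis on $\mathcal H$. ∎

*Proof of Theorem 4.1(2).* Take $t=\varepsilon^2/4$ and $\delta=\varepsilon/8$, so that $\tau\ge\varepsilon/2$. For $g\in\mathcal G_{\varepsilon^2/32}(f)$, the Hermite expansion gives
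$$\|g-U_tg\|\le\sqrt t\,\|\nabla g\|\le\varepsilon/2.$$

Fix $x$. The functions $h(z)=\tau^{-1}g(e^{-t}x+\tau z)$ satisfy the hypothesis of Lemma 8.2 with $F(z)=f(e^{-t}x+\tau z)$. Since $\nabla U_tg(x)=e^{-t}\mathbb E\nabla h(Z)$, all these gradients lie within $\delta$ of one subspace $E_x$. Its dimension is at most $D'=\lceil CD^2\varepsilon^{-10}\rceil$.

For unit vectors $v,w$,
$$|\partial_v\partial_wU_tg(x)|=\frac{e^{-2t}}\tau\Big|\mathbb E\big[\langle v,Z\rangle\,\partial_wg(e^{-t}x+\tau Z)\big]\Big|\le\frac1\tau.$$
Partition $\mathbb R^\ell$ into cubes of diameter at most $\delta\tau$. On each cube, let $P$ project onto the subspace $E_x$ at its centre. This is a rank-$D'$ field, and $|P^\perp\nabla U_tg|\le2\delta=\varepsilon/4$ everywhere.

Apply Theorem 4.3 with accuracy $\varepsilon/4$. It gives a space $\mathcal V$ with $\operatorname{dist}(U_tg,\mathcal V)^2\le3\varepsilon^2/16$ for every such $g$. Hence $\operatorname{dist}(g,\mathcal V)\le\varepsilon$. Finally,
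$$\dim\mathcal V\le\kappa(D',\varepsilon/4)\le(D/\varepsilon)^{C/\varepsilon^2}.\qquad∎$$

### 8.5 Proof of Theorem 5.1

Let $\mathcal V$ be given by Theorem 4.1. For the analysis only, let $\hat g_0$ be the result of applying Step 1 to $g_0$, with an additional independent dataset. Then $\hat g_0,\dots,\hat g_T$ are i.i.d., and $\mathbb E\operatorname{dist}(\hat g_t,\mathcal V)^2\le4\varepsilon^2$.

**A good probe exists.** Let $\Gamma$ be the Gram matrix of $\hat g_0,\dots,\hat g_T$, and set
$$r_t=\min_a\Big\{\Big\|\hat g_t-\sum_{s\ne t}a_s\hat g_s\Big\|^2+|a|^2\Big\}\le1.$$
The Schur complement formula gives $1+r_t=1/((I+\Gamma)^{-1})_{tt}$. Therefore
$$\sum_{t=0}^T\frac{r_t}{1+r_t}=\operatorname{tr}\big(\Gamma(I+\Gamma)^{-1}\big)\le k+\sum_{t=0}^T\operatorname{dist}(\hat g_t,\mathcal V)^2.$$
For the last inequality, the leading $\dim\mathcal V$ eigenvalues of $\Gamma$ contribute at most $1$ each. The sum of the remaining eigenvalues is at most the sum of the squared distances to $\mathcal V$.

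By exchangeability, $\mathbb Er_0\le2(k/(T+1)+4\varepsilon^2)\le10\varepsilon^2$. Let $a_*$ minimize $\|\langle a,\varphi\rangle-g_0\|^2+|a|^2$, and put $e_*=\langle a_*,\varphi\rangle-g_0$. Then
$$\mathbb E\big[\|e_*\|^2+|a_*|^2\big]\le2\,\mathbb Er_0+2\,\mathbb E\|\hat g_0-g_0\|^2\le22\varepsilon^2 .$$

**Step 2 competes with this probe.** Condition on $g_0$ and $\varphi$, and put $e_j=\langle a_j,\varphi\rangle-g_0$. We have $|\varphi|^2\le T$ and $2\langle e_j,e_j-e_*\rangle\ge\|e_j\|^2-\|e_*\|^2$. Expanding the update gives
$$\mathbb E|a_{j+1}-a_*|^2\le\mathbb E|a_j-a_*|^2-\beta\big(\mathbb E\|e_j\|^2-\|e_*\|^2\big)+\beta\varepsilon^2\big(\mathbb E\|e_j\|^2+1\big).$$
Sum over $j$, and use $\beta n\ge1$ and $\varepsilon^2\le1/2$. By convexity,
$$\mathbb E\|\hat g-g_0\|^2\le\frac1n\sum_{j=1}^n\mathbb E\|e_j\|^2\le2\big(\|e_*\|^2+|a_*|^2+\varepsilon^2\big).$$
Removing the conditioning gives $46\varepsilon^2$. ∎

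### 8.6 Proof of Theorem 5.2

Given an orthonormal basis $(\psi_i)$ of $\mathcal V$, estimate each coefficient of $g$ by $\frac1n\sum_jY_j\psi_i(X_j)$. Since $\mathbb E[Y^2\mid X]\le2$, the resulting series estimator satisfies
$$\mathbb E\|\hat g-g\|^2\le\operatorname{dist}(g,\mathcal V)^2+\frac{2\dim\mathcal V}{n}. \tag{16}$$
Thus $n^*(D,2\varepsilon)\le\lceil\kappa^*(D,\varepsilon)/\varepsilon^2\rceil$.

Both upper bounds now follow from Theorem 4.1. For the lower bounds it suffices to treat $n^*$, because powers of $\varepsilon$ can be absorbed into the exponent. Lemma 8.3 covers $2\le D<\varepsilon^{-2}$, and Lemma 8.5 covers $D\ge\varepsilon^{-2}$.

**Lemma 8.3 (A Planar Source With Many Branches).** For $D\ge2$ and small $\varepsilon$, we have $n^*(D,\varepsilon)\ge e^{c/\varepsilon^2}$.

*Proof.* Let $d=\lfloor(288\varepsilon)^{-2}\rfloor$ and $M=2^d$, and let $\mu$ be uniform on $[-\frac12,\frac12]^d$. Define $u$ by $\Phi(-u)=1/M$. For large $d$ we have $\sqrt d\le u\le2\sqrt d$.

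Draw $\xi_1,\dots,\xi_M$ independently from $N(0,I_d/d)$. By Gaussian concentration, $\max_i|\xi_i|\le3$ with probability at least $1-Me^{-2d}=1-o(1)$. Put
$$b_i(x)=\min\Big\{1,\ \tfrac16\Big(\langle\xi_i,x\rangle-\max\Big\{\tfrac u4,\ \max_{j\ne i}\langle\xi_j,x\rangle\Big\}\Big)_+\Big\}.$$
The sets $\Omega_i=\{b_i>0\}$ are disjoint.

The points $x$ with $\sigma:=|x|/\sqrt d\ge1/4$ have measure $1-o(1)$. Fix such a point. The variables $\langle\xi_i,x\rangle/\sigma$ are independent standard Gaussians. The probability that one exceeds $u+1/u$ while all the others are at most $u$ is
$$M\,\Phi(-u-1/u)\,(1-1/M)^{M-1}\longrightarrow e^{-2}>1/9.$$
On that event, $\max_ib_i(x)\ge1/(48\sqrt d)$. By Fubini's theorem, we can therefore fix the $\xi_i$ so that $\max_i|\xi_i|\le3$ and
$$\sum_i\|b_i\|^2\ge\frac1{144^2\,d}\ge4\varepsilon^2 .$$
Hoeffding's inequality then gives $\mu(\Omega_i)\le e^{-u^2/72}\le e^{-d/72}$.

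Choose distinct unit vectors $v_i\in\mathbb R^2\subseteq\mathbb R^D$, and set $f=\sum_ib_iv_i$. This map is continuous and piecewise linear, and $f(x)$ determines every $b_i(x)$. For any signs $s_i$, the function $g=\sum_is_ib_i$ is continuous and piecewise linear, with $|\nabla g|\le1$ and $|g|\le1$. So $g\in\mathcal G_0(f)$.

Draw the signs uniformly at random. If no sample falls in $\Omega_i$, the data are independent of $s_i$. Every estimator therefore has average risk at least
$$(1-ne^{-d/72})\sum_i\|b_i\|^2.$$
Risk at most $\varepsilon^2$ forces $n\ge\frac34e^{d/72}$. ∎

**Remark 8.4.** Let the $d$ coordinates be independent standard exponentials, and take
$$b_i=\min\Big\{1,\tfrac12\big(x_i-\max_{j\ne i}x_j\big)_+\Big\}.$$
The gap between the two largest coordinates is again a standard exponential. Hence $\sum_i\|b_i\|^2\ge c$, while $\mu(\Omega_i)=1/d$. The argument above then forces $n\ge cd$ at constant accuracy, with $D=2$. This law satisfies a dimension-free Poincaré inequality.

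**Lemma 8.5 (The Identity Source).** For $D\ge\varepsilon^{-2}$ and small $\varepsilon$, we have $n^*(D,\varepsilon)\ge(2+D\varepsilon^2)^{c/\varepsilon^2}$.

*Proof.* Let $f(x)=x$ on $[0,1]^D$, with the uniform law. Put
$$m=\lfloor(28\varepsilon)^{-2}\rfloor,\qquad K=2\binom Dm,\qquad s=\frac1{2\pi\sqrt m}.$$
Let $\psi_1,\dots,\psi_K$ list the functions $\sqrt2\cos(2\pi\langle\omega,x\rangle)$ and $\sqrt2\sin(2\pi\langle\omega,x\rangle)$, where $\omega\in\{0,1\}^D$ has exactly $m$ ones. They are orthonormal, and $\sum_i\psi_i^2=K$.

For $\xi\sim N(0,I_K)$, define
$$h_\xi=K^{-1/2}\sum_i\xi_i\psi_i,\qquad g_\xi(x)=s\,\mathbb E_Z\operatorname{sign}h_\xi(x+sZ),$$
with $Z$ standard Gaussian in $\mathbb R^D$. Differentiating the Gaussian kernel shows that $g_\xi$ is $1$-Lipschitz. Hence $g_\xi\in\mathcal G_0(f)$.

Gaussian smoothing is self-adjoint on the torus, and it multiplies $h_\xi$ by $e^{-1/2}$. Also, each value $h_\xi(x)$ is a standard Gaussian. Consequently,
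$$\mathbb E\langle g_\xi,h_\xi\rangle=s\,e^{-1/2}\sqrt{2/\pi}\ge2\varepsilon .$$

Let $\mathcal D$ be a dataset of size $n$ for $g_\xi$. Comparing its law with that of pure-noise labels bounds the mutual information by $I(\xi;\mathcal D)\le n/2$. A law with mean $v$ has relative entropy at least $|v|^2/2$ from $N(0,I_K)$. Hence
$$\mathbb E\big|\mathbb E[\xi\mid\mathcal D]\big|^2\le n.$$

Clip any estimator $\hat g$ to $[-1,1]$, which does not increase its error. Then $\mathbb E\langle\hat g,h_\xi\rangle\le\sqrt{n/K}$. Since $\mathbb E\|h_\xi\|^2=1$,
$$\big(\mathbb E\|\hat g-g_\xi\|^2\big)^{1/2}\ge\mathbb E\langle g_\xi-\hat g,h_\xi\rangle\ge2\varepsilon-\sqrt{n/K}.$$
Risk at most $\varepsilon^2$ therefore forces
$$n\ge\varepsilon^2K\ge\varepsilon^2(D/m)^m\ge\varepsilon^2(2+D\varepsilon^2)^m.\qquad∎$$
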